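# Estimating the Forecasting Index in Factor-Augmented Binary Response Models without Mixing or a Known Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies factor-augmented binary response models whose errors are strictly stationary and independent of the predictors. The error distribution is unknown, and neither mixing nor ergodicity is assumed. The regressors may have long memory or be nonstationary, provided that on each ball their conditional density given the past is bounded below in a positive fraction of periods. We estimate the direction of the coefficient vector, which determines the ranking of the forecasts. With observed regressors, the error is of order $(\log T)^{3/2}/\sqrt T$, and a confidence set with diameter of that order is valid at every sample size. The optimal order $1/\sqrt T$ is attained when the one-step predictive density of the errors is square integrable in mean. With factors estimated from $N$ series and a bounded error density, the estimation rates hold with $\sqrt{N\wedge T}$ in place of $\sqrt T$. Under Gaussian long memory, the Probit estimator can converge at an arbitrarily slow polynomial rate. Stationarity of the errors cannot be dropped.

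## 1 Introduction

Factor-augmented regression (FAR) has been a standard forecasting tool since Stock and Watson (2002) and Bai and Ng (2006). Cheng, Cong, Liu and Yang (2025) extend it to binary outcomes through the model

$$
y_{t+h}=1\{\beta_0+\beta_w^\top w_t+\beta_f^\top f_t-\epsilon_{t+h}\ge0\},\qquad x_{it}=\lambda_i^\top f_t+e_{it},\tag{1.1}
$$

where $w_t$ is observed and the factors $f_t$ are extracted from $N$ series $x_{it}$. They show that the fitted probabilities converge at the rate $1/\sqrt{N\wedge T}$, and they apply the method to U.S. recessions.

Their theory requires a known error distribution, together with stationary and $\alpha$-mixing regressors and errors. These conditions are demanding for recession data. Interest rates, spreads and hours worked are highly persistent, and so are the omitted variables collected in the error. Two independent persistent series can move together for decades, and a likelihood that pools the periods reads this comovement as predictive content.

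For a continuous outcome there is a remedy. Least squares loses its $\sqrt T$ rate when regressors and errors have enough long memory between them, and Robinson and Hidalgo (1997) restore the rate by filtering. A binary equation cannot be filtered in this way. Each threshold turns the error into a different time series with its own spectrum, and the regressors determine which threshold applies in each period.

The available $\sqrt T$ theory for binary outcomes relies on weak dependence. For a known link, see Poirier and Ruud (1988), de Jong and Woutersen (2011) and Dunsmuir and He (2016). For an unknown link, Powell, Stock and Stoker (1989), Ichimura (1993), Klein and Spady (1993) and Sherman (1993) assume independence, and Robinson (1989) assumes absolute regularity. Under long memory, Moldavskaya (2026) obtains slower rates for empirical risk minimizers, including a least-squares classifier. We know of no $\sqrt T$-consistent binary response estimator that allows general long memory in both regressors and errors, even with a known link.

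We show that weak dependence is unnecessary for estimating the *direction* of the slope vector. The direction fixes the ranking of the forecasts, and hence the ROC curve and the AUC by which Cheng et al. (2025) judge out-of-sample performance. The level of the probabilities cannot be learned under stationarity alone, because a time-invariant random component of the error is indistinguishable from an intercept.

The paper makes three contributions.

(i) For observed regressors, we construct a confidence set that is valid in finite samples for every regressor path and every stationary error process independent of it.

(ii) Under a lower bound on the conditional density of the regressors, we attain the rate $1/\sqrt T$ up to a logarithmic factor for all such errors. The factor disappears if the errors have a square-integrable predictive density. Neither the link nor the dynamics of any series is estimated. With estimated factors and a bounded error density, $1/\sqrt T$ becomes $1/\sqrt{N\wedge T}$.

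(iii) We show that the Probit estimator fails to attain these rates, that $1/\sqrt T$ is optimal, and that consistency is impossible if stationarity of the errors is dropped.

The method draws on several earlier ideas. Linear statistics recover an index direction when the regressors are Gaussian or elliptical (Brillinger, 1983; Li and Duan, 1989), and Ruud (1986) reweights independent data to create this situation. Choosing weights to minimize a worst-case bound follows Donoho (1994) and Zubizarreta (2015). Harris (2020) bases a finite-sample independence test on the stationarity of one series. The new element here is that the weights balance the regressors *at every time frequency*. We prove that such weights exist by a martingale analogue of the discrepancy theorem of Spencer (1985), using Maurey's random rounding (Pisier, 1981).

Section 2 presents the estimator and its theory. Section 3 contains the negative results, and Section 4 concludes. All proofs are in the appendix.

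We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm. The closed unit ball of $\mathbb R^k$ is $\mathbb B$. The uniform law on the centred ball of radius $R$ is $\nu_R$, and $\nu=\nu_1$. We set $g(\xi)=\sqrt{\log(e+\|\xi\|)}$ and $\ell_T=\{\log(e+T)\}^{3/2}$. Constants $C,c>0$ may change from line to line.

## 2 Estimation and asymptotic theory

### 2.1 Model and estimation

Let $z_t=(w_t^\top,f_t^\top)^\top\in\mathbb R^k$, with $k\ge2$ fixed and known, and let $\beta=(\beta_w^\top,\beta_f^\top)^\top\neq0$. Since the error law is unknown, we absorb $\beta_0$ into the error and normalize $\|\beta\|=1$. After relabelling dates, (1.1) becomes

$$
y_t=1\{\beta^\top z_t\ge\epsilon_t\},\qquad t=1,\dots,T.
$$

The estimator rests on one identity. For every unit vector $b$ and every real $\eta$, rotational symmetry gives

$$
\int x\,1\{b^\top x\ge\eta\}\,\nu(dx)=J(\eta)\,b,\qquad J(\eta)=\int x_11\{x_1\ge\eta\}\,\nu(dx).\tag{2.1}
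$$

The function $J$ is even, nonnegative, nonincreasing in $|\eta|$, and positive on $(-1,1)$. If the $z_t$ were independent draws from $\nu$, then $\sum_tz_ty_t$ would therefore point towards $\beta$ whatever the error sequence. We reweight the actual regressors to imitate such draws.

**Step 1: Factor estimation.** Estimate the factors by principal components, and set $\tilde z_t=(w_t^\top,\tilde f_t^\top)^\top$ and $r=(N\wedge T)^{-1/2}$. In the *observed case*, where $z_t$ itself is available, set $\tilde z_t=z_t$ and $r=T^{-1/2}$.

**Step 2: Balancing.** Consider a design $s_1,\dots,s_T\in\mathbb R^k$. A *weighting* is a sequence $m=(m_1,\dots,m_T)$ of nonnegative measures on $\mathbb B$ with masses $a_t\le1$. In the observed case we allow only $m_t=a_t\delta_{s_t}$, with $a_t=0$ when $s_t\notin\mathbb B$. General measures let estimated regressors be moved, at a cost. Define

$$
D(\omega,\xi)=\sum_{t=1}^Te^{i\omega t}\int\binom1x e^{i\xi^\top x}\,(m_t-a_t\nu)(dx),
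\qquad
\Delta(m)=\sup_{\omega\in\mathbb R,\ \|\xi\|\le T}\frac{\|D(\omega,\xi)\|}{g(\xi)},
$$

$$
\Gamma(m)=\sum_t\int\|x-s_t\|\,m_t(dx),\qquad B(m)=Tr+\Delta(m)+\Gamma(m),\qquad Q(m)=\frac{B(m)}{\sum_ta_t}.
$$

Here $\Delta$ measures imbalance, $\Gamma$ is the cost of moving points, and $Q=\infty$ if all masses vanish. The sublevel sets of $Q$ are convex.

For each integer $j$ with $|j|\le\log T$, take the design $s_t=2^{-j}\tilde z_t$. Choose a weighting $m^j$, as a measurable function of this design, whose value of $Q$ is at most twice the infimum. Denote the associated quantities by $a_t^j,\Delta_j,\Gamma_j,B_j,Q_j$. This step does not use the outcomes.

**Step 3: The index.** Compute

$$
S=\sum_j\frac{4^{-|j|}}{B_j}\sum_{t=1}^Ty_t\int x\,m_t^j(dx),\qquad \widehat b=\frac{S}{\|S\|},
$$

taking any unit vector if $S=0$. Forecasts are ranked by $\widehat b^\top\tilde z_t$.

### 2.2 Asymptotic theory

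**Assumption 1.** The process $\{\epsilon_t\}_{t\in\mathbb Z}$ is strictly stationary and independent of the $\sigma$-field $\mathcal X$ generated by all the $w_t,f_t,\lambda_i,e_{it}$.

The independence requirement is also made by Cheng et al. (2025). Assumption 1 permits long memory at any frequencies, exact cycles, nonergodic components and discrete errors.

For a stationary sequence $\{\eta_t\}$, let $q_t$ be the conditional density of $\eta_t$ given $\eta_{t-1},\eta_{t-2},\dots$, and define

$$
\mathcal D(\eta)=\Big(\mathbb E\int q_0(v)^2\,dv\Big)^{1/2}.
$$

Set $\mathcal D(\eta)=\infty$ if there is no such density. The first result shows that $\Delta$ controls the estimation noise for all stationary errors at once.

**Lemma 2.1.** *Let $m$ be a nonrandom weighting, $b$ a unit vector and $\{\eta_t\}$ strictly stationary. Put*

$$
\mathcal R=\sum_t\int x\,1\{b^\top x\ge\eta_t\}\,m_t(dx)-b\sum_ta_tJ(\eta_t).
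$$

*(a) $\|\mathcal R\|_2\le4\ell_T\Delta(m)+7\sqrt k$.*

*(b) If $\mathcal D(\eta)<\infty$, then $\|\mathcal R\|_2\le2\sqrt T+C\{1+\mathcal D(\eta)\}\Delta(m)+7\sqrt k$, where $C$ is absolute.*

The bound in part (a) contains no unknown quantity, so it yields a confidence set. Define

$$
\varsigma=\sum_j4^{-|j|}\,\frac{4\ell_T\Delta_j+7\sqrt k}{B_j},\qquad
\mathcal C_\delta=\Big\{b:\ \|b\|=1,\ \min_{c\ge0}\|S-cb\|\le\frac{\varsigma}{\sqrt\delta}\Big\}.
$$

**Theorem 1.** *In the observed case, under Assumption 1, $\mathbb P(\beta\in\mathcal C_\delta\mid\mathcal X)\ge1-\delta$ for every $T$ and every $\delta\in(0,1)$.*

Theorem 1 does not restrict the regressors. For the set to be small, they must contain some unpredictable variation.

**Assumption 2.** The $z_t$ are adapted to a filtration $\{\mathcal F_t\}$. For every $R>0$ there are $\mathcal F_{t-1}$-measurable variables $\gamma_t\in[0,1]$ such that

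$$
\mathbb P(z_t\in\cdot\mid\mathcal F_{t-1})\ge\gamma_t\,\nu_R(\cdot)
\qquad\text{and}\qquad
\Big(T^{-1}\sum_t\gamma_t\Big)^{-1}=O_P(1).
$$

This holds whenever $z_t=c_t+v_t$, where $c_t$ is any function of the past with $T^{-1}\sum_t\|c_t\|=O_P(1)$ and the innovations $v_t$ are i.i.d. with a positive continuous density. Stationary long-memory processes, nonlinear dynamics, breaks and bounded trends all fit this form. The assumption excludes discrete regressors, exact lags of other regressors, and unit roots.

The next theorem is the main step. It shows that a fixed fraction of the sample can be balanced to order $\sqrt T$.

**Theorem 2.** *Let $s_t$ be adapted to $\{\mathcal F_t\}$, with $\mathbb P(s_t\in\cdot\mid\mathcal F_{t-1})\ge\gamma_t\nu(\cdot)$ for $\mathcal F_{t-1}$-measurable $\gamma_t\in[0,1]$. For each $\gamma\in(0,1]$ there are $C$ and $T_0$, depending only on $k$ and $\gamma$, with the following property. For $T\ge T_0$, outside an event of probability at most $2\exp(-T^{1/5})$, if $\sum_t\gamma_t\ge\gamma T$ then some weighting $m_t=a_t\delta_{s_t}$ satisfies*

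$$
\sum_ta_t\ge\gamma T/68,\qquad \Delta(m)\le C\sqrt T.
$$

The natural candidates are inverse conditional density weights. They are unknown, and the supremum over frequencies costs them a factor $\sqrt{\log T}$. The proof shows that a small adjustment removes this factor. Only existence is needed, since the weights chosen in Step 2 come within a factor of two of the best value of $Q$.

**Assumption 3** (not needed in the observed case).

1. There is an invertible $\mathcal X$-measurable matrix $H$ with $\|H\|+\|H^{-1}\|=O_P(1)$ and $T^{-1}\sum_t\|\tilde z_t-H^\top z_t\|=O_P(r)$.
2. The error $\epsilon_0$ has a density bounded by a constant $L_\epsilon$.

Assumption 3.1 is the usual property of principal components with strong factors (Bai and Ng, 2002, Theorem 1; Bai, 2003). Those results restrict the moments of the factors but do not require them to be mixing. The estimand is $b=H^{-1}\beta/\|H^{-1}\beta\|$, so that $b^\top H^\top z_t$ is a positive multiple of $\beta^\top z_t$. In the observed case $H=I$ and $b=\beta$.

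**Theorem 3.** *Let Assumptions 1 to 3 hold, and let $N,T\to\infty$.*

*(a) $\|\widehat b-b\|=O_P(\ell_T\,r)$. In the observed case, $\mathcal C_\delta$ has diameter $O_P(\ell_T/\sqrt T)$ for fixed $\delta$.*

*(b) If also $\mathcal D(\epsilon)<\infty$, then $\|\widehat b-b\|=O_P(r)$.*

The condition in part (b) does not limit memory. It holds for every convergent linear process $\epsilon_t=v_t+\sum_{l\ge1}\psi_lv_{t-l}$ whose i.i.d. innovations have a bounded density, however slowly the $\psi_l$ decay. The error law enters the proof only through the tail of $|\epsilon_0|$, $L_\epsilon$ and $\mathcal D(\epsilon)$. The rates are therefore uniform over tight families of error laws in which the relevant constants are bounded.

At any date with $z_t=O_P(1)$ and $\tilde z_t-H^\top z_t=O_P(r)$, part (b) gives

$$
\widehat b^\top\tilde z_t-b^\top H^\top z_t=O_P\Big(\frac1{\sqrt{N\wedge T}}\Big).
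$$

The index thus attains the forecasting rate in Theorem 3 of Cheng et al. (2025), without a known link or mixing. For the coefficients themselves, our bound is of order $T^{-1/2}$ only when $T=O(N)$. Their stronger assumptions give that rate whenever $\sqrt T/N\to0$.

## 3 Examples

This section considers two data generating processes with observed regressors $z_t=(z_{1t},z_{2t})^\top$.

**Example 1.** Let $\beta=(1,0)^\top$ and let $z_{1t}$ be i.i.d. standard normal. Let $z_{2t}$ and $\epsilon_t$ be Gaussian ARFIMA$(0,d,0)$ processes with mean zero, unit variance and $1/4<d<1/2$. The three processes are independent. The Probit link is then correct, and Theorem 3(b) gives $\|\widehat b-\beta\|=O_P(T^{-1/2})$.

**Proposition 1.** *In Example 1, let $\widehat b_{\rm P}$ be the normalized slope vector from Probit maximum likelihood with an intercept. Then $T^{1-2d}\|\widehat b_{\rm P}-\beta\|$ is bounded away from zero in probability.*

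At $d=0.45$, for instance, the Probit direction converges no faster than $T^{-0.1}$.

**Example 2.** Let $\{c_t\}$ be a deterministic sequence, and let $z_{1t},v_t,v_t'$ be independent standard normal variables. Set $\beta=(1,0)^\top$, $z_{2t}=c_t+v_t$ and $\epsilon_t=v_t'-2c_t$. The errors are independent over time and independent of the regressors, but they are not stationary.

**Proposition 2.** *(a) Take any estimator of the direction that is consistent whenever regressors and errors are i.i.d., Gaussian and independent of each other. It is inconsistent in Example 2 for some sequence $\{c_t\}$ under which Assumption 2 holds.*

*(b) With i.i.d. standard normal regressors and errors, every estimator misses some unit vector $\beta$ by at least $1/(2\sqrt T)$ with probability at least $1/4$.*

## 4 Conclusion

Under strict exogeneity, and with enough unpredictable variation in the regressors, stationarity of the errors suffices to estimate the index of a binary response model at nearly the parametric rate. A square-integrable predictive density gives exactly that rate. With a bounded error density, estimating the factors replaces $\sqrt T$ by $\sqrt{N\wedge T}$.

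Several questions remain. We do not know whether a logarithmic factor is necessary in Theorem 3(a), and we obtain no limit distribution. The confidence set is conservative. The balancing problem can be reduced to $O(T^{k+1})$ constraints by Lemma A.2, but this is large unless $k$ is small, and we have not studied its numerical performance.

## Appendix

### A.1 Lemmas and proofs

Lemma A.1 approximates the threshold function. Lemma A.2 reduces $\Delta$ to a finite maximum. Lemma A.3 is the adjustment result behind Theorem 2.

**Lemma A.1.** *There are real trigonometric polynomials $P(s)=\frac12+\sum_{|n|\le T}\pi_ne^{ins}$ and $V(s)=\sum_{|n|\le T}\upsilon_ne^{ins}\ge0$ such that*

$$
|1\{s\ge0\}-P(s)|\le V(s)\qquad\text{for }|s|<\pi.
$$

*Here $\pi_n=0$ for even $n$, $|\pi_n|\le1/(\pi|n|)$ for odd $n$, $0\le\upsilon_n\le1/(T+1)$, and $\sum_n\upsilon_n\le1$.*

**Lemma A.2.** *Let $\omega_l=2\pi l/(7T)$. There is a constant $C$, depending only on $k$, such that every weighting satisfies*

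$$
\Delta(m)\le C+C\max\big\{\|D(\omega_l,n)\|/g(n):\ 1\le l\le7T,\ n\in\mathbb Z^k,\ \|n\|\le2T\big\}.
$$

**Lemma A.3.** *For $i$ in a finite set, let $\{\zeta_{ti}\}_{t\le T}$ be martingale differences with respect to a common filtration, with $|\zeta_{ti}|\le1$. Let $\kappa_i\in[1,T^{3/16}]$ be constants with $\sum_ie^{-\kappa_i^2}\le T$. For each $\varepsilon>0$ there are $M$ and $T_0$, depending only on $\varepsilon$, such that the following holds for $T\ge T_0$. With probability at least $1-\exp(-T^{1/5})$, some $u\in[0,34]^T$ satisfies*

$$
\sum_t|u_t-1|\le\varepsilon T,\qquad\Big|\sum_tu_t\zeta_{ti}\Big|\le M\kappa_i\sqrt T\quad\text{for all }i.
$$

**Proof of Lemma A.1.** Let $\psi(x)=x-\lfloor x\rfloor-\frac12$. Vaaler (1985, Theorem 18) gives a real polynomial $\psi^*(x)=\sum_{1\le|n|\le T}c_ne^{2\pi inx}$ with $|c_n|\le1/(2\pi|n|)$ and

$$
|\psi(x)-\psi^*(x)|\le F(x):=\frac1{2T+2}\sum_{|n|\le T}\Big(1-\frac{|n|}{T+1}\Big)e^{2\pi inx}.
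$$

At integers this holds by right continuity. For $|s|<\pi$,

$$
1\{s\ge0\}=\tfrac12+\psi\big(\tfrac{s-\pi}{2\pi}\big)-\psi\big(\tfrac s{2\pi}\big).
$$

Define $P$ by replacing $\psi$ with $\psi^*$, and put $V(s)=F(\frac{s-\pi}{2\pi})+F(\frac s{2\pi})$. The coefficient bounds follow directly. ∎

**Proof of Lemma A.2.** Take a smooth function $\chi$ that equals one on $[-1,1]$ and is supported in $(-\pi,\pi)$. The function $\Psi(v)=(2\pi)^{-1}\int\chi(x)e^{ivx}dx$ decays faster than any power. Expanding $\chi(x)e^{ivx}$ in a Fourier series gives

$$
e^{ivx}=\sum_{n\in\mathbb Z}\Psi(v-n)e^{inx},\qquad|x|\le1.
$$

Apply this to each coordinate of a point of $\mathbb B$, and also to $x=2\pi t/(7T)$. The result is

$$
D(\omega,\xi)=\sum_{l\in\mathbb Z}\sum_{n\in\mathbb Z^k}\Psi\Big(\frac{7T\omega}{2\pi}-l\Big)\prod_{p=1}^k\Psi(\xi_p-n_p)\,D(\omega_l,n).
$$

The array $D(\omega_l,n)$ has period $7T$ in $l$, and $g(n)\le g(\xi)g(n-\xi)$. Hence the terms with $\|n\|\le2T$ contribute at most $Cg(\xi)$ times the maximum in the lemma. For $\|\xi\|\le T$, the other terms have $\|n-\xi\|>T$ and $\|D\|\le3T$, so they contribute at most $C$. ∎

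**Proof of Lemma A.3.**

*Step 1: Duality.* Add the sequences $-\zeta_{ti}$ to the family. Then $\sum_ie^{-\kappa_i^2}\le2T$, and one-sided constraints suffice. Let $M\ge1$. The vector $u=0$ satisfies the constraints. By linear programming duality, the minimum of $\sum_t|u_t-1|$ subject to them equals

$$
\sup_{\theta\ge0}\Big\{\sum_t\varphi(Y_t)-M\sqrt T\sum_i\kappa_i\theta_i\Big\},\qquad Y_t=\sum_i\theta_i\zeta_{ti},
$$

where

$$
\varphi(y)=\min_{0\le u\le34}\{|u-1|+uy\}=\min\{1,\ y,\ 34y+33\}.
$$

Since $\varphi\le1$, it is enough to prove $\sum_t\varphi(Y_t)\le\varepsilon T$ simultaneously for all $\theta$ in

$$
\Theta=\Big\{\theta\ge0:\ \sum_i\kappa_i\theta_i\le\sqrt T/M\Big\}.
$$

On $\Theta$ we have $|Y_t|\le\sqrt T$. Below, $\mathbb E_{t-1}$ and $\mathbb P_{t-1}$ integrate $(\zeta_{ti})_i$ over its conditional law, with all coefficients held fixed.

*Step 2: Rounding at a scale $A\in[1,\sqrt T]$.* Put $d_i=\kappa_iA^{5/4}/\sqrt T$. For a vector $n$ of nonnegative integers, let $Y_t^n=\sum_id_in_i\zeta_{ti}$. Given $\theta\in\Theta$, draw independent Poisson variables $n_i$ with means $\theta_i/d_i$. Write $\widetilde{\mathbb E}$ and $\widetilde{\mathbb P}$ for this randomization alone.

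For any fixed values of the $\zeta_{ti}$, the error $Y_t^n-Y_t$ has mean zero. Its variance is at most $\sum_id_i\theta_i\le A^{5/4}/M$, and its fourth cumulant is at most $\sum_id_i^3\theta_i$. The bounds on $\kappa_i$ and $A$ give $d_i^2\le A^{5/4}$, so its fourth moment is at most $4A^{5/2}/M$. Therefore

$$
\widetilde{\mathbb E}|Y_t^n-Y_t|\le\frac{A^{5/8}}{\sqrt M},\qquad
\widetilde{\mathbb P}\big(|Y_t^n-Y_t|>A/4\big)\le\rho_A:=\frac{1024}{MA^{3/2}}.\tag{A.1}
$$

Set $L=1+\log(MA^2)$ and $p_i=\exp(-L\kappa_i^2)\le e^{-\kappa_i^2}/(MA^2)$. Then $\Pi(n)=\prod_i(1-p_i)p_i^{n_i}$ is a probability mass function that does not depend on $\theta$. Moreover,

$$
\widetilde{\mathbb E}\log\frac1{\Pi(n)}\le2\sum_ip_i+L\sum_i\frac{\kappa_i^2\theta_i}{d_i}\le h_A:=\frac{T\{5+\log(MA^2)\}}{MA^{5/4}}.
$$

Suppose that random variables $Z_n$ satisfy $\mathbb Ee^{Z_n}\le1$ for each fixed $n$. Apply Markov's inequality to $\sum_n\Pi(n)e^{Z_n}$. With probability at least $1-\exp(-T^{1/4})$, we get $Z_n\le T^{1/4}+\log(1/\Pi(n))$ for all $n$. On that event,

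$$
\widetilde{\mathbb E}Z_n\le T^{1/4}+h_A\qquad\text{for every }\theta\in\Theta.\tag{A.2}
$$

*Step 3: The bounded part.* Let $\tau$ clip a real number to $[-8,1]$. Take $A=1$ and

$$
Z_n=M^{-1/2}\sum_t\{\tau(Y_t^n)-\mathbb E_{t-1}\tau(Y_t^n)\}-11T/M.
$$

Hoeffding's lemma gives $\mathbb Ee^{Z_n}\le1$. Since $\tau$ is 1-Lipschitz, (A.1) and (A.2) yield

$$
\sum_t\{\tau(Y_t)-\mathbb E_{t-1}\tau(Y_t)\}\le\sqrt M\,(T^{1/4}+h_1)+13T/\sqrt M.\tag{A.3}
$$

*Step 4: The negative tail.* Let $\mathcal A=\{8,16,32,\dots\}\cap[1,\sqrt T]$. For $A\in\mathcal A$, take

$$
I_t=1\{Y_t^n<-A/2\},\qquad Z_n=\sum_t\big(\tfrac12\mathbb E_{t-1}I_t-I_t\big).
$$

Then $\mathbb Ee^{Z_n}\le1$, because $\mathbb E_{t-1}e^{-I_t}\le\exp(-\frac12\mathbb E_{t-1}I_t)$. By (A.1),

$$
1\{Y_t<-A\}-\rho_A\le\widetilde{\mathbb E}I_t\le1\{Y_t<-A/4\}+\rho_A.
$$

Hence (A.2) gives

$$
\sum_t\mathbb P_{t-1}(Y_t<-A)\le2\sum_t1\{Y_t<-A/4\}+3T\rho_A+2T^{1/4}+2h_A.\tag{A.4}
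$$

*Step 5: Summation.* Since $\mathbb E_{t-1}Y_t=0$ and $|Y_t|\le\sqrt T$,

$$
\mathbb E_{t-1}\tau(Y_t)\le\mathbb E_{t-1}(-Y_t-8)_+\le\sum_{A\in\mathcal A}A\,\mathbb P_{t-1}(Y_t<-A).
$$

For every real $y$ we also have

$$
2\sum_{A\in\mathcal A}A\,1\{y<-A/4\}\le16|y|\,1\{y<-2\},\qquad
\varphi(y)\le\tau(y)-16|y|\,1\{y<-2\}.
$$

Combining these inequalities with (A.3) and (A.4) gives, uniformly on $\Theta$,

$$
\begin{aligned}
\sum_t\varphi(Y_t)&\le\sqrt M(T^{1/4}+h_1)+\frac{13T}{\sqrt M}+\sum_{A\in\mathcal A}A\,(3T\rho_A+2T^{1/4}+2h_A)\\
&\le\frac{CT(1+\log M)}{\sqrt M}+\sqrt M\,T^{1/4}+4T^{3/4}.
\end{aligned}
$$

This is at most $\varepsilon T$ if we choose first $M$ and then $T_0$ large. We used (A.2) at most $1+\log_2T$ times, so the failure probability is below $\exp(-T^{1/5})$ for large $T$. ∎

### A.2 Proofs of the main results

**Proof of Lemma 2.1.** Let $\{c_t\}$ be a stationary square-integrable complex sequence. By Herglotz's theorem, its uncentred second moments have a spectral measure $\mu$ of mass $\|c_0\|_2^2$. For nonrandom vectors $d_t$ it follows that

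$$
\Big\|\sum_tc_td_t\Big\|_2^2=\int\Big\|\sum_te^{i\omega t}d_t\Big\|^2\mu(d\omega)\le\|c_0\|_2^2\,\sup_\omega\Big\|\sum_te^{i\omega t}d_t\Big\|^2.\tag{A.5}
$$

Put $\sigma_t=m_t-a_t\nu$. By (2.1), $\mathcal R=\sum_t\mathcal R_t$ with $\mathcal R_t=\int x1\{b^\top x\ge\eta_t\}\sigma_t(dx)$. Define

$$
\iota_t=1\{|\eta_t|\le1\},\qquad \bar c_t=1\{\eta_t<-1\}+\iota_t/2,\qquad c_{tn}=\iota_te^{-in\eta_t}.
$$

If $\iota_t=0$, the indicator in $\mathcal R_t$ is constant on $\mathbb B$. If $\iota_t=1$, then $|b^\top x-\eta_t|\le2<\pi$ on $\mathbb B$. Lemma A.1 therefore gives

$$
\mathcal R_t=\bar c_t\int x\,\sigma_t(dx)+\sum_n\pi_nc_{tn}\int xe^{inb^\top x}\sigma_t(dx)+\mathcal E_t,\tag{A.6}
$$

where $\|\mathcal E_t\|\le\iota_t\int V(b^\top x-\eta_t)(\sigma_t+2a_t\nu)(dx)$.

Under $\nu$, the density of $b^\top x$ is at most $\sqrt{(k+1)/(2\pi)}\le\sqrt k/2$. The integral of $V$ over one period is at most $2\pi/(T+1)$. Thus

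$$
\|\mathcal E_t\|\le\sum_n\upsilon_nc_{tn}\int e^{inb^\top x}\sigma_t(dx)+\frac{2\pi\sqrt k}{T+1}.\tag{A.7}
$$

Sum (A.6) and (A.7) over $t$, and apply (A.5) separately for each $n$. The Fourier sums that arise are subvectors of $D(\omega,nb)$. Hence

$$
\|\mathcal R\|_2\le\Delta(m)\Big\{1+\sum_{|n|\le T}(|\pi_n|+\upsilon_n)\,g(n)\,\|c_{0n}\|_2\Big\}+7\sqrt k.\tag{A.8}
$$

Since $|c_{0n}|\le1$, the expression in braces is at most $1+g(T)\{1+\frac2\pi(1+\frac12\log T)\}\le4\ell_T$. This proves (a).

For (b), let $\mathbb E_{t-1}$ condition on the past of $\eta$. Because $\|\mathcal R_t\|\le2$, the martingale $\sum_t(\mathcal R_t-\mathbb E_{t-1}\mathcal R_t)$ has $L^2$ norm at most $2\sqrt T$.

Now take conditional expectations in (A.6) and (A.7). The sequences $\mathbb E_{t-1}\bar c_t$ and $c_{tn}^*=\mathbb E_{t-1}c_{tn}$ are stationary. So (A.8) holds for $\sum_t\mathbb E_{t-1}\mathcal R_t$, with $c_{0n}^*$ in place of $c_{0n}$. Since $c_{0n}^*=\int_{-1}^1q_0(v)e^{-inv}dv$, Parseval's identity gives

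$$
\sum_n\|c_{0n}^*\|_2^2\le2\pi\,\mathcal D(\eta)^2.
$$

The sum $\sum_{|n|\le T}(|\pi_n|+\upsilon_n)^2g(n)^2$ is bounded by an absolute constant. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 1.** Condition on $\mathcal X$. The weights are then fixed, and the errors remain stationary. For each $j$, apply Lemma 2.1(a) with $b=\beta$ and $\eta_t=2^{-j}\epsilon_t$. Minkowski's inequality gives $\mathbb E(\|S-G\beta\|^2\mid\mathcal X)\le\varsigma^2$, where

$$
G=\sum_j4^{-|j|}B_j^{-1}\sum_ta_t^jJ(2^{-j}\epsilon_t)\ge0.
$$

The result follows from Markov's inequality. ∎

**Proof of Theorem 2.** Let $a_t^0\in[0,1]$ be the density of $\gamma_t\nu$ with respect to $\mathbb P(s_t\in\cdot\mid\mathcal F_{t-1})$, evaluated at $s_t$ and set to zero off $\mathbb B$. For every bounded measurable $\phi$,

$$
\mathbb E[a_t^0\phi(s_t)\mid\mathcal F_{t-1}]=\gamma_t\int\phi\,d\nu.
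$$

For each pair $(l,n)$ in Lemma A.2, consider

$$
\tfrac12\,a_t^0e^{i\omega_lt}\Big\{\binom1{s_t}e^{in^\top s_t}-\int\binom1xe^{in^\top x}\nu(dx)\Big\}.
$$

The real and imaginary parts of its coordinates are martingale differences bounded by one. There are $14(k+1)T$ such sequences for each $n$. Give them the threshold $\kappa=\sqrt{C_k}\,g(n)$, where $C_k\ge1$ satisfies

$$
14(k+1)\sum_{n\in\mathbb Z^k}(e+\|n\|)^{-C_k}\le1.
$$

For large $T$ the conditions of Lemma A.3 hold. Apply it with $\varepsilon=\gamma/4$, and set $a_t=u_ta_t^0/34$. Then $\|D(\omega_l,n)\|\le C\sqrt T\,g(n)$ on the grid, and Lemma A.2 gives $\Delta(m)\le C\sqrt T$.

By the Azuma–Hoeffding inequality, $\sum_ta_t^0\ge\sum_t\gamma_t-\gamma T/4$ outside an event of probability $\exp(-\gamma^2T/8)$. If $\sum_t\gamma_t\ge\gamma T$, we then have

$$
34\sum_ta_t\ge\sum_ta_t^0-\sum_t|u_t-1|\ge\gamma T/2.\qquad∎
$$

**Proof of Theorem 3.** Put $\varkappa=\|H^{-1}\beta\|$, $\eta_t^j=\epsilon_t/(2^j\varkappa)$ and $E_T=\sum_t\|\tilde z_t-H^\top z_t\|$. Then $y_t=1\{b^\top(2^{-j}H^\top z_t)\ge\eta_t^j\}$. Define

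$$
G=\sum_j4^{-|j|}B_j^{-1}\sum_ta_t^jJ(\eta_t^j).
$$

Whenever $G>0$,

$$
\|\widehat b-b\|\le2\|S-Gb\|/G.\tag{A.9}
$$

*Step 1: The numerator.* Condition on $\mathcal X$. In the $j$th inner sum of $S$, replace $y_t$ by $1\{b^\top x\ge\eta_t^j\}$ under the integral. In the observed case this changes nothing. Otherwise, the density of $\eta_t^j$ is at most $2^j\varkappa L_\epsilon$, so the expected norm of the change is at most

$$
2^j\varkappa L_\epsilon\sum_t\int\|x-2^{-j}H^\top z_t\|\,m_t^j(dx)\le\varkappa L_\epsilon(2^j\Gamma_j+E_T).
$$

Apply Lemma 2.1(a) to what remains. Since $B_j\ge\max(\Delta_j,\Gamma_j,Tr)$ and $Tr\ge\sqrt T$,

$$
\mathbb E(\|S-Gb\|\mid\mathcal X)\le\sum_j4^{-|j|}\Big\{C\ell_T+\varkappa L_\epsilon\Big(2^j+\frac{E_T}{Tr}\Big)\Big\}=O_P(\ell_T).
$$

If $\mathcal D(\epsilon)<\infty$, then $\mathcal D(\eta^j)=(2^j\varkappa)^{1/2}\mathcal D(\epsilon)$. Lemma 2.1(b) replaces $\ell_T$ in the summand by $1+\mathcal D(\eta^j)$, and the sum is $O_P(1)$.

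*Step 2: $Q_j=O_P(r)$ for each fixed $j\ge0$.* Fix $K\ge1$, and let $\mathcal H$ be the set of matrices $H_0$ with $\|H_0\|\vee\|H_0^{-1}\|\le K$. Take $\gamma_t$ from Assumption 2 with $R=2^jK$.

For $H_0\in\mathcal H$, the image of the ball of radius $R$ under $2^{-j}H_0^\top$ contains $\mathbb B$. Its volume is at most $K^{2k}$ times that of $\mathbb B$. So the design $2^{-j}H_0^\top z_t$ satisfies the hypothesis of Theorem 2, with $K^{-2k}\gamma_t$ in place of $\gamma_t$. In the observed case, taking $H_0=I$ proves the claim.

In general, apply Theorem 2 to each member of a $T^{-1}$-net of $\mathcal H$. The net has $O(T^{k^2})$ elements, so the total failure probability tends to zero. On $\{H\in\mathcal H\}$, choose a member $H_0$ with $\|H-H_0\|\le1/T$, and use its weighting for the design $2^{-j}\tilde z_t$.

Since $a_t>0$ implies $\|z_t\|\le R$, this weighting has $\Gamma\le E_T+K$. On the event $\{H\in\mathcal H,\ \sum_t\gamma_t\ge\gamma T\}$, apart from a set of vanishing probability, it follows that

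$$
Q_j\le C(Tr+\sqrt T+E_T+K)/T.
$$

This event has probability arbitrarily close to one when $K$ is large and $\gamma$ is small. The claim follows from $E_T=O_P(Tr)$.

*Step 3: The denominator.* Fix $\varepsilon>0$. Choose $K$ with $\limsup\mathbb P(\|H\|>K)\le\varepsilon$. Then choose $j\ge0$ with $\mathbb P(|\epsilon_0|>2^j/(2K))\le\varepsilon$.

On $\{\|H\|\le K\}$ we have $\varkappa\ge1/K$, so $\mathbb P(|\eta_t^j|>\frac12\mid\mathcal X)\le\varepsilon$. The weights are $\mathcal X$-measurable. By Markov's inequality, with conditional probability at least $1-2\varepsilon$, at least half of $\sum_ta_t^j$ falls on dates with $|\eta_t^j|\le\frac12$. All terms of $G$ are nonnegative, so in that case

$$
G\ge4^{-j}J(\tfrac12)/(2Q_j).
$$

Since $\varepsilon$ is arbitrary, Step 2 gives $1/G=O_P(r)$. Together with (A.9) and Step 1, this proves both rates.

Finally, in the observed case $\varsigma\le C\ell_T$ and $1/\|S\|=O_P(T^{-1/2})$. Every element of $\mathcal C_\delta$ lies within $2\varsigma/(\sqrt\delta\,\|S\|)$ of $\widehat b$. This gives the bound on the diameter. ∎

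**Proof of Proposition 1.** Let $l_t(x)=\log\Phi((2y_t-1)x)$. Then $-1\le l_t''\le0$, and $l_t'''$ is bounded. Let $\widehat\vartheta$ maximize

$$
\mathcal L(\vartheta)=\sum_tl_t(\vartheta_0+\vartheta_1z_{1t}+\vartheta_2z_{2t}),
$$

and let $\bar\vartheta$ maximize it subject to $\vartheta_2=0$. By concavity and the ergodic theorem, both converge to $(0,1,0)$.

Put $v_t=l_t'(\bar\vartheta_0+\bar\vartheta_1z_{1t})$ and $U=\sum_tv_tz_{2t}$. The curvature bound and concavity give

$$
\frac{U^2}{2\sum_tz_{2t}^2}\le\mathcal L(\widehat\vartheta)-\mathcal L(\bar\vartheta)\le U\widehat\vartheta_2.
$$

Thus $|\widehat\vartheta_2|\ge|U|/(2\sum_tz_{2t}^2)$. It suffices to show that $T^{-2d}|U|$ is bounded away from zero in probability.

Let $n_T=T^{1/2+d}$. For a square-integrable $\phi_t=\phi(z_{1t},\epsilon_t)$ and constants $|h_t|\le1$,

$$
\sum_th_t(\phi_t-\mathbb E\phi_0)=\mathbb E(\phi_0\epsilon_0)\sum_th_t\epsilon_t+o_P(n_T)=O_P(n_T).\tag{A.10}
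$$

Indeed, by the Hermite expansion, the remainder has variance at most $C\sum_{s,t}\operatorname{corr}(\epsilon_s,\epsilon_t)^2=O(T^{4d})$. Applying (A.10) to the score shows that the error in $\bar\vartheta$ is $O_P(n_T/T)$.

Let $h_t=1$ on the first $\lfloor T/2\rfloor$ dates, $h_t=-1$ on the next $\lfloor T/2\rfloor$, and $h_t=0$ otherwise. Since $\sum_th_t=0$, a Taylor expansion and (A.10) give

$$
\sum_th_tv_t=c_0\sum_th_t\epsilon_t+o_P(n_T),\qquad
c_0=-\mathbb E\frac{\Phi'(z_{10})^2}{\Phi(z_{10})\{1-\Phi(z_{10})\}}\neq0.
$$

The common spectral density $\mathsf f$ of $\epsilon_t$ and $z_{2t}$ is of exact order $|\omega|^{-2d}$ on $[-\pi,\pi]$. The transform $\widehat h(\omega)=\sum_th_te^{i\omega t}$ satisfies $|\widehat h|\le C\min(T,|\omega|^{-1})$, and $|\widehat h|\ge cT$ on $[\pi/T,2\pi/T]$. Hence

$$
\int|\widehat h|^2\,\mathsf f\ge cn_T^2,\qquad\int|\widehat h|^2/\mathsf f\le CT^{1-2d}.
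$$

By the first bound and normality, $|\sum_th_tv_t|/n_T$ is bounded away from zero in probability. Given $\{z_{1t},\epsilon_t\}$, the variable $U$ is centred normal. By the second bound and the Cauchy–Schwarz inequality, its variance satisfies

$$
\int|\widehat v|^2\,\mathsf f\ge cT^{2d-1}\Big(\sum_th_tv_t\Big)^2,
$$

where $\widehat v$ is the transform of $\{v_t\}$. The right side is of order $T^{4d}$ in probability, as required. ∎

**Proof of Proposition 2.** (a) Draw the $c_t$ as i.i.d. standard normal variables. Assumption 2 holds conditionally on almost every sequence. Unconditionally, the pairs $(y_t,z_t)$ are i.i.d., and $c_t$ given $z_t$ is $N(z_{2t}/2,1/2)$. Therefore

$$
\mathbb P(y_t=1\mid z_t)=\Phi\big((z_{1t}+z_{2t})/\sqrt3\big).
$$

This is also the law of an i.i.d. Gaussian model with direction $(1,1)^\top/\sqrt2$, so the estimator converges to that vector. By Fatou's lemma, it is inconsistent for $(1,0)^\top$ conditionally on almost every $\{c_t\}$.

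(b) Take unit vectors with $\|\beta-\beta'\|=T^{-1/2}$. The score has mean zero and $l_t''\ge-1$, so the Kullback–Leibler divergence between the two laws is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The events of being within distance less than $1/(2\sqrt T)$ of $\beta$ and of $\beta'$ are disjoint. Hence one of the two error probabilities is at least $1/4$. ∎
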